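# Contextual Bandits with Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which the loss of each action is spread over $d$ consecutive rounds and the learner sees only the total that arrives in each round. For $K$ actions, $N$ experts and adversarial losses, we give an algorithm with regret $O\big(d\sqrt{KT\log(1+N/(dK))}\big)$, where the best earlier guarantee was polynomial in $N$. A lower bound matches this up to a universal constant if $d\ge\log K$ or $N\ge K\log^2K$, and up to $O(\sqrt{\log K})$ otherwise. We also show that, up to logarithms, the dependence on the delay is $\sqrt d$ for stochastic losses, and $d^2$ for a learner who does not know $d$ and must be near-optimal when there is no delay. The main tool is a reduction, adapted from bandit control, that freezes the mean of the learner's decisions while the decisions themselves keep changing.

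## 1 Introduction

In a contextual bandit problem, a learner observes side information, chooses an action, and receives the loss of that action. The model presumes that each loss can be attributed to the decision that caused it. This often fails. An advertiser may choose a different ad for every visitor and see only total sales, to which many earlier ads have contributed.

Cesa-Bianchi et al. [5] formalized this difficulty as *composite anonymous feedback*. The loss of action $a$ in round $t$ is split into components $\ell_{t,0}(a),\dots,\ell_{t,d-1}(a)$, and a learner who has played $A_1,\dots,A_t$ observes only

$$Y_t=\sum_{s=0}^{d-1}\ell_{t-s,s}(A_{t-s}).\tag{1}$$

Without contexts, the minimax regret for $K$ actions is $\tilde\Theta(\sqrt{dKT})$ [5]. For stochastic losses, the delay costs only an additive term [16].

These results are obtained by repeating one action until the feedback reflects that action alone. With contexts, a good policy may change its action in every round. One can instead repeat a whole policy, treating each of $N$ policies as an arm, but this gives regret $O(\sqrt{dNT})$ and loses the logarithmic dependence on $N$ that makes large policy classes learnable. Garg and Akash [11], who studied the stochastic version of (1), left two directions open: contextual bandits, and delays that are not known in advance.

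**Contributions.** We determine the regret of contextual bandits under (1). For large $N$ and $T$ the rates are as follows, up to logarithmic factors.

| Losses | Delay | Regret |
|---|---|---|
| Stochastic | known | $\sqrt{dKT}$ (Theorem 9) |
| Adversarial | known | $d\sqrt{KT\log N}$ (Theorems 1 and 2) |
| Adversarial | unknown | $d^2\sqrt{KT\log N}$ (Theorem 8) |

Each row comes with a lower bound. In the last row it applies to algorithms that are near-optimal at $d=1$. Contexts therefore multiply the cost of anonymity by $\sqrt d$, and the additive guarantee for stochastic bandits has no contextual analogue.

Our approach comes from the reduction of Cassel and Koren [3] for bandit optimization with memory, which combines two ideas. The base learner is frozen during a random window whose occurrence is independent of its current iterate. Each decision is viewed as a slowly moving mean plus a large zero-mean perturbation, and memory charges the perturbation only at second order.

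The feedback (1) is additive, so the perturbation is not charged at all. We can therefore freeze only the mean and choose how the perturbation is correlated over time. Holding it fixed is best for evaluating experts of large weight, and redrawing it every round is best for the rest. The optimal rate uses both. When $d$ is unknown we cannot tell how long to freeze, but the bias of a long window is still controlled by the movement of the mean. This lets us test all candidate delays on a single trajectory.

**Related work.** The random schedule in [3] has antecedents in [9, 5]. For unknown $d$ and no contexts, Wang et al. [19] obtain regret $\tilde O((d+\sqrt K)T^{2/3})$. Their adversary may split the losses adaptively, in which case $T^{2/3}$ is necessary [18]. Our adversary is oblivious, as in [5]. When delayed losses are attributed to their rounds, contextual bandits admit regret $O(\sqrt{(K+d)T\log N})$ [14].

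For $d=1$ our problem is bandits with expert advice [1]. There the rate $\sqrt{KT\log(N/K)}$ is due to Kale [12], with a Tsallis-entropy analysis in [6] and a matching lower bound by Chase et al. [7]. Our lower bound borrows the grouping of experts from [7] and the use of shared noise from [8, 5].

Our estimator for experts of small weight is a centered form of the pseudoinverse estimator for slates [17]. The treatment of unknown delay uses optimistic bonuses as in [1, 2] and misspecification tests as in model selection [10]. Trade-offs of the form in Theorem 8 are known for other adaptation problems [13, 15].

## 2 Preliminaries

### 2.1 Problem Setup

There are $K\ge2$ actions, $N\ge2$ experts and $T\ge2$ rounds. An instance of *span* $d\le T$ is fixed in advance. It consists of advice $\pi_t(j)$, the action recommended by expert $j$ in round $t$, and components $\ell_{t,s}(a)\ge0$ with

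$$\ell_t(a):=\sum_{s=0}^{d-1}\ell_{t,s}(a)\le1 .$$

Components with $t\le0$ are zero. In round $t$ the learner sees $\pi_t$, plays $A_t$, and observes $Y_t$ from (1). The regret is

$$\max_{j\in[N]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\pi_t(j))\big).$$

Counting only the components that arrive by round $T$, as in [5], changes this by at most $d$.

We write $\mathcal R_d(\mathcal A)$ for the worst-case regret of algorithm $\mathcal A$ over instances of span $d$. Span 1 means immediate feedback, and $\mathcal R_d\ge\mathcal R_1$. Logarithms are natural, $e_j$ is the $j$th unit vector, and $c>0$ denotes a universal constant.

### 2.2 Centers and Scores

A *center* is a distribution $x$ over experts. In round $t$ it induces the action distribution $p_t^x(a)=\sum_{j:\pi_t(j)=a}x(j)$. If $x$ has full support, then

$$\sum_j\frac{x(j)}{p_t^x(\pi_t(j))}\le K.\tag{2}$$

When $A_t$ is freshly drawn from a distribution $p_t$, define

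$$\xi_t(j)=\frac{\mathbb 1\{A_t=\pi_t(j)\}}{p_t(\pi_t(j))}-1 .$$

Conditionally on everything preceding the draw, for every function $f$ of the action,

$$\mathbb E[\xi_t(j)f(A_t)]=f(\pi_t(j))-\langle p_t,f\rangle,\qquad \mathbb E\,\xi_t(j)^2\le\frac1{p_t(\pi_t(j))},\qquad \mathbb E|\xi_t(j)|\le2.\tag{3}$$

In particular, $\xi_t(j)$ has mean zero.

## 3 Algorithm and Main Results

Let

$$m=\min\{N,dK\},\qquad \Lambda=\log\frac{eN}m,\qquad \gamma=\frac1{2\Lambda},\qquad \eta=m^\gamma\sqrt{\frac{\Lambda}{dmT}} .$$

**Theorem 1.** *With these parameters, Algorithm 1 satisfies*

$$\mathcal R_d\le150\,d\sqrt{KT\log\Big(1+\frac N{dK}\Big)}.$$

**Theorem 2.** *Every algorithm satisfies*

$$\mathcal R_d\ge c\min\left\{T,\ d\sqrt{KT\log\Big(1+\frac N{(d+\log K)K}\Big)}\right\}.$$

The two logarithms agree up to a constant factor if $d\ge\log K$ or $N\ge K\log^2K$. In the remaining range the regret bounds differ by a factor of $O(\sqrt{\log K})$, which we do not close. Both theorems are proved in Section 5.

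The algorithm has three parts:

1. A sampling rule that mixes two perturbations of the same center.
2. A random schedule under which the center is frozen throughout any window used for an update.
3. Mirror descent with the Tsallis regularizer $\psi(x)=-\sum_jx(j)^{1-\gamma}/(\gamma(1-\gamma))$, whose Bregman divergence we denote by $D_\psi$.

Like Exp4 [1], it maintains a weight for every expert.

> **Algorithm 1.** Split the rounds into blocks $I_1,I_2,\dots$ of length $d$, and let $x_1$ be uniform. For $k=1,2,\dots$:
>
> 1. Toss a fair coin to choose a mode.
>    - *Hold:* draw $J_k\sim x_k$ and play $A_t=\pi_t(J_k)$ for all $t\in I_k$.
>    - *Redraw:* play $A_t\sim p_t^{x_k}$ independently for each $t\in I_k$.
> 2. Call the $m$ experts of largest weight under $x_k$ *heavy* and the others *light*. Set
> $$S_k(j)=\begin{cases}2\cdot\mathbb 1\{\text{hold}\}\,\big(\mathbb 1\{J_k=j\}/x_k(j)-1\big),& j\text{ heavy},\\ 2\cdot\mathbb 1\{\text{redraw}\}\sum_{t\in I_k}\xi_t(j),& j\text{ light}.\end{cases}$$
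> 3. Draw a fair bit $b_k$. If $k\ge2$, $b_{k-1}=0$ and $b_k=1$, set
> $$W_{k-1}=\sum_{t\in I_{k-1}\cup I_k}Y_t,\qquad v_{k-1}=W_{k-1}S_{k-1},$$
> and let $x_{k+1}$ minimize $\eta\langle v_{k-1},x\rangle+D_\psi(x,x_k)$ over the simplex. Otherwise set $x_{k+1}=x_k$.

## 4 Reduction to Learning without Delay

### 4.1 Base Algorithm

We need a standard local-norm bound, in a form that tolerates moderately negative losses. Its proof is in Appendix A.

**Lemma 3.** *Let $x^1,x^2,\dots$ be the iterates of mirror descent with regularizer $\psi$ and step size $\eta$ on vectors $v^1,v^2,\dots$, where $x^1$ is uniform. If $\eta\,x^i(l)^\gamma v^i(l)\ge-1/8$ for all $i$ and $l$, then for every $j$,*

$$\sum_i\langle x^i-e_j,v^i\rangle\le\frac{2N^\gamma}{\gamma\eta}+2\eta\sum_i\sum_lx^i(l)^{1+\gamma}v^i(l)^2 .$$

### 4.2 The Reduction

Let $\mathcal F_k$ be the history before block $k$, and let $L_k(j)=\sum_{t\in I_k}\ell_t(\pi_t(j))$. Here and in Section 5.1, $k$ ranges over the blocks with $(k+1)d\le T$, which cover all but at most $2d$ rounds.

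The variable $\chi_k=(1-b_k)b_{k+1}$ indicates that $v_k$ is used in an update. It has mean $1/4$ and is independent of $\mathcal F_k$. Moreover, $\chi_k=1$ implies $x_{k+1}=x_k$.

**Lemma 4.** *Conditionally on $\mathcal F_k$ and $\chi_k=1$,*

$$\mathbb E\,v_k(j)=L_k(j)-\langle x_k,L_k\rangle,\qquad \mathbb E\sum_jx_k(j)^{1+\gamma}v_k(j)^2\le36\,d^2m^{1-\gamma}.$$

*Proof.* Write $p_t=p_t^{x_k}$. For every $j$, every $t\in I_k$ and every $f$,

$$\mathbb E\,S_k(j)=0,\qquad \mathbb E[S_k(j)f(A_t)]=f(\pi_t(j))-\langle p_t,f\rangle .$$

For heavy $j$ this follows by summing over $J_k$. For light $j$ it follows from (3) and the independence of the draws.

All components generated in $I_k$ arrive within $I_k\cup I_{k+1}$. Hence $W_k$ is the sum of $\sum_{t\in I_k}\ell_t(A_t)$, an $\mathcal F_k$-measurable term, and a function of the actions in $I_{k+1}$. Since $x_{k+1}=x_k$, those actions are independent of $S_k$. Only the first term correlates with $S_k$, and this proves the first claim.

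Only three blocks contribute to $W_k$, so $0\le W_k\le3d$. For heavy $j$ we have $\mathbb E\,S_k(j)^2\le2/x_k(j)$, and Jensen's inequality gives

$$\sum_{j\text{ heavy}}x_k(j)^{1+\gamma}\,\mathbb E\,S_k(j)^2\le2\sum_{j\text{ heavy}}x_k(j)^\gamma\le2m^{1-\gamma}.$$

Light experts exist only if $m=dK$, and each has weight at most $1/m$. By (3) and (2), their contribution is at most

$$2m^{-\gamma}\sum_{t\in I_k}\sum_j\frac{x_k(j)}{p_t(\pi_t(j))}\le2m^{-\gamma}dK=2m^{1-\gamma}.$$

Adding the two bounds and multiplying by $9d^2$ proves the second claim. ∎

**Lemma 5.** *The regret of Algorithm 1 against expert $j$ is at most $4\,\mathbb E\sum_k\chi_k\langle x_k-e_j,v_k\rangle+2d$.*

*Proof.* In both modes $A_t$ has marginal distribution $p_t^{x_k}$. The expected regret in block $k$ is therefore $\mathbb E\langle x_k-e_j,L_k\rangle$. By the independence of $\chi_k$ and $\mathcal F_k$, and then by Lemma 4, this equals

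$$4\,\mathbb E[\chi_k\langle x_k-e_j,L_k\rangle]=4\,\mathbb E[\chi_k\langle x_k-e_j,v_k\rangle].$$

The uncovered rounds contribute at most $2d$. ∎

## 5 Analysis

### 5.1 Upper Bound

*Proof of Theorem 1.* We show that $\mathcal R_d\le106\sqrt{dm\Lambda T}$. This suffices because $m\Lambda\le2dK\log(1+N/(dK))$.

We may assume $T\ge48^2dm\Lambda$, since otherwise the bound exceeds $T$. Then $\eta\le m^\gamma/(48dm)$. A heavy expert has $v_k(j)\ge-6d$. A light expert has $v_k(j)\ge-6d^2$ and $x_k(j)\le1/m$, with $m\ge d$. In both cases $\eta\,x_k(j)^\gamma v_k(j)\ge-1/8$.

When mirror descent receives $v_k$, its iterate is $x_{k+1}=x_k$, so Lemma 3 applies to the sum in Lemma 5. Also $N^\gamma\le\sqrt e\,m^\gamma\le2m^\gamma$, and the expected number of updates is at most $T/(4d)$. With Lemma 4 we obtain

$$\mathcal R_d\le\frac{32\Lambda m^\gamma}\eta+72\,\eta\,dTm^{1-\gamma}+2d=104\sqrt{dm\Lambda T}+2d\le106\sqrt{dm\Lambda T}.\qquad∎$$

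### 5.2 Lower Bound

We build a random instance without delay in which exploration is costly, and delayed instances that resemble it but contain a better expert. All randomness is drawn in advance, so a lower bound for a random instance also holds for some fixed instance.

**Advice.** Label the actions $0,\dots,K-1$, and let

$$G=\min\{K,N\}-1,\qquad M=\lfloor(N-1)/G\rfloor,\qquad h=\lceil d/2\rceil .$$

Form $G$ groups of $M$ experts. The remaining experts, of which there is at least one, always advise action 0. Draw independent uniform signs $\sigma_t(j)$. Expert $j$ in group $g$ advises action $g$ if $\sigma_t(j)=1$, and action 0 otherwise.

**Losses.** Split time into blocks of length $h$. Fix $\varepsilon\in(0,1/4]$ and let $\Delta=\varepsilon/48$. Independently of the advice, draw hidden uniform signs $\sigma_t^\circ$ and variables $Z_k$ uniform on $[0,1]$. Put $u_k(\theta)=Z_k-\theta Z_k(1-Z_k)$, which lies in $[0,1]$ for $|\theta|\le1$.

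In *instance $j$*, where $j$ is in group $g$, let $s_t(g)=\sigma_t(j)$ and $s_t(a)=\sigma^\circ_t$ for $a\ne g$. Playing $a$ in a round $t$ of block $k$ costs $\Delta\mathbb 1\{a\neq0\}$ immediately. It also costs $\frac12u_k(\varepsilon s_t(a))$, divided equally among rounds $kh,\dots,kh+h-1$. The largest lag is $2h-2\le d-1$. In each of those rounds the learner sees its own immediate cost plus $U_k/2$, where

$$U_k=u_k\Big(\frac\varepsilon h\sum_{t\text{ in block }k}s_t(A_t)\Big).$$

In *instance 0*, define $U_k$ using $\sigma_t^\circ$ in place of $s_t(A_t)$. It then does not depend on the actions. Action $a$ costs $\Delta\mathbb 1\{a\ne0\}$, and every action costs a further $U_k/2$ in rounds $kh,\dots,kh+h-1$, all paid immediately. This instance has span 1.

Let $\mathbb P_j$ denote the law of the learner's transcript in instance $j$, including the advice and its random seed. In instance $j\ne0$, given the past and the current advice, the expected loss of action $a$ is a constant plus

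$$\Delta\mathbb 1\{a\ne0\}-4\Delta\,\sigma_t(j)\mathbb 1\{a=g\}.\tag{4}$$

Expert $j$ minimizes (4) in every round. When $\sigma_t(j)=1$, every action other than $g$ is worse by at least $3\Delta$, and with probability at least $1/2$ there are at least $T/2$ such rounds. Writing $T_g$ for the number of plays of $g$, we conclude that

$$\mathbb P_j(T_g\le T/4)\ge\tfrac34\quad\Longrightarrow\quad\text{the regret in instance }j\text{ is at least }3\Delta T/16.\tag{5}$$

The next lemma, proved in Appendix B, says that a group must be sampled many times before a good expert in it can be detected.

**Lemma 6.** *There is a universal $c_0>0$ such that the following holds. Suppose $0<n\le T/4$ and*

$$n\varepsilon^2\le c_0h^2\log\Big(1+\frac M{h+\log(T/n)}\Big).\tag{6}$$

*If an algorithm always satisfies $T_g\le n$, then every transcript event $E$ has $\frac1M\sum_{j\in\text{group }g}\mathbb P_j(E)\le\mathbb P_0(E)+\frac18$.*

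**Lemma 7.** *Suppose $0<n\le T/4$ and (6) holds. If $\mathcal R_1(\mathcal A)\le\varepsilon Gn/384$, then $\mathcal R_d(\mathcal A)\ge\varepsilon T/256$.*

*Proof.* The regret in instance 0 is at least $\Delta\sum_g\mathbb E_0T_g$. Some group $g$ therefore has $\mathbb E_0T_g\le n/8$, and hence $\mathbb P_0(T_g>n)\le1/8$.

Modify $\mathcal A$ so that, when it is about to exceed $n$ plays of $g$, it switches permanently to action 0. In every instance, the probability of this switch equals the probability that the original algorithm has $T_g>n$. Lemma 6 now gives an expert $j$ in group $g$ with $\mathbb P_j(T_g>n)\le1/4$ for the original algorithm. Apply (5). ∎

We also use the following inequality, valid for all $y\ge1$:

$$G\log(1+M/y)\ge\tfrac14K\log\big(1+N/(Ky)\big).\tag{7}$$

If $N\ge K$, it follows from $G\ge K/2$, $M\ge N/(2K)$ and concavity. If $N<K$, then $M=1$ and the left side is at least $N/(4y)$.

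*Proof of Theorem 2.* Take $n=T/(4G)$ and the largest $\varepsilon\le1/4$ satisfying (6). By Lemma 7, either $\mathcal R_1>\varepsilon T/1536$ or $\mathcal R_d\ge\varepsilon T/256$. In both cases $\mathcal R_d\ge\varepsilon T/1536$. The theorem follows from (7), $h\ge d/2$ and $h+\log(4G)\le2(d+\log K)$. ∎

## 6 Extensions to Unknown Delay and Stochastic Losses

Algorithm 1 uses $d$ to set its block length. Without this knowledge, regret of order $\sqrt T$ remains attainable, but the dependence on $d$ changes.

**Theorem 8.** *(i) There is an algorithm that is not given $d$ and satisfies, for all $d$ simultaneously,*

$$\mathcal R_d=O\big(d^2\log(2d)\sqrt{KT\log(NT)}\big).$$

*(ii) Every algorithm satisfies, for all $d$,*

$$\mathcal R_d\ge c\min\left\{T,\ \frac{d^2KT}{\mathcal R_1}\log\Big(1+\frac N{(d+\log(KT))K}\Big)\right\}.$$

For $N\ge(d+\log(KT))^2K^2$, the logarithm in (ii) is at least $\frac12\log N$. Any algorithm that matches (i) at $d=1$ must then pay the factor $d^2$, up to logarithms, until its regret becomes linear.

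Next, call an instance *stochastic* if the tuples $(\pi_t,\ell_{t,0},\dots,\ell_{t,d-1})$ are i.i.d. over $t$. The expectation in the regret then includes their randomness.

**Theorem 9.** *(i) For stochastic instances and known $d$, there is an algorithm with regret*

$$O\Big(\sqrt{d\log T}\,\big(\sqrt{KT\log N}+d\log N\big)\Big).$$

*(ii) If $N\ge dK$ and $T\ge dK$, every algorithm has regret at least $c\sqrt{dKT/\log T}$ on some stochastic instance of span $d$.*

These bounds agree up to logarithms in $N$ and $T$ once $T\ge\max\{dK,d^2/K\}$. Both theorems are proved in Appendix C.

## A Base Algorithm Proof

*Proof of Lemma 3.* The iterates have full support, since the gradient of $\psi$ diverges at the boundary. The three-point inequality for mirror descent gives

$$\eta\langle x^i-e_j,v^i\rangle\le D_\psi(e_j,x^i)-D_\psi(e_j,x^{i+1})+\eta\langle x^i-x^{i+1},v^i\rangle-D_\psi(x^{i+1},x^i).$$

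We bound the last two terms coordinate by coordinate. Write $x=x^i(l)$, $y=x^{i+1}(l)$ and $\theta=\eta v^i(l)$, and let $D(y,x)$ be the scalar divergence. The second derivative of the scalar regularizer at $z$ is $z^{-1-\gamma}$, which is at least $x^{-1-\gamma}/4$ on $(0,2x]$. For $y\le2x$,

$$\theta(x-y)-D(y,x)\le\theta(x-y)-\frac{(y-x)^2}{8x^{1+\gamma}}\le2\theta^2x^{1+\gamma}.$$

For $y>2x$, convexity gives $D(y,x)\ge\frac{y-x}xD(2x,x)\ge\frac{y-x}{8x^\gamma}$. Since $\theta x^\gamma\ge-1/8$, we get $\theta(x-y)-D(y,x)\le0$.

Sum over $l$ and $i$, and use $D_\psi(e_j,x^1)=(N^\gamma-1)/(\gamma(1-\gamma))\le2N^\gamma/\gamma$. ∎

## B Proof of Lemma 6

Throughout, $j$ ranges over group $g$ and $k$ over complete blocks. An incomplete last block reveals no $U_k$. Let

$$y_t=\mathbb 1\{A_t=g\},\qquad \kappa=\log\frac Tn,\qquad \zeta=\frac{4\varepsilon}h,\qquad \lambda=n\zeta^2,\qquad q=\frac M{h+\kappa}.$$

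Then (6) reads $\lambda\le16c_0\log(1+q)$.

**Likelihood ratios.** For $|\theta|\le1/4$, a change of variables shows that $u_k(\theta)$ has density

$$f_\theta(u)=\big((1-\theta)^2+4\theta u\big)^{-1/2},\qquad u\in[0,1].$$

We have $4/5\le f_\theta\le4/3$ and $|\partial_\theta f_\theta|=f_\theta^3\,|\theta-1+2u|\le3$. Under $\mathbb P_0$ the variables $U_k$ are i.i.d. and independent of the advice. Their density $f_\circ$ is the average of $f_{\varepsilon\bar s}$, where $\bar s$ is the mean of $h$ uniform signs.

Fix a block $k$ and a round $t$ in it. Average $f_{\varepsilon\bar s}(U_k)/f_\circ(U_k)-1$ over the signs of the block, fixing the sign of round $r$ to $\sigma_r(j)$ whenever $r\le t$ and $y_r=1$. Call the result $F_t(j)$. It is zero at the start of the block, and

$$F_t(j)-F_{t-1}(j)=y_t\,\sigma_t(j)\,\phi_t(j),\qquad|\phi_t(j)|\le\frac{3\varepsilon/h}{4/5}\le\zeta,\tag{8}$$

where $\phi_t(j)$ depends only on $U_k$ and on rounds before $t$. The actions of a block are chosen before $U_k$ is seen. Hence block $k$ multiplies the likelihood ratio $\mathcal L(j)=d\mathbb P_j/d\mathbb P_0$ by $1+F_{kh}(j)$.

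Let $\tau=e^{32}(1+q)^{1/4}$. Stop $\mathcal L(j)$ after the first block in which it exceeds $\tau$, and denote its final value by $\tilde{\mathcal L}(j)$. Let $\omega_k(j)$ be $1/M$ times the likelihood ratio before block $k$ if it has not been stopped, and zero otherwise. Thus $0\le\omega_k(j)\le\tau/M$.

**A selection inequality.** Let $X_t=\sum_j\alpha_t(j)\sigma_t(j)$, where $\|\alpha_t\|_2\le1$ and $\alpha_t$ depends only on the seed, the variables $U_k$, and the advice before round $t$. We claim that

$$\mathbb E_0\sum_k\Big(\sum_{t\text{ in block }k}y_t|X_t|\Big)^2\le4n(h+\kappa).\tag{9}$$

Each $X_t$ is conditionally 1-sub-Gaussian, so the conditional mean of $e^{X_t^2/4}$ is at most $\sqrt2$. The block sum $Q_k=\sum_tX_t^2$ therefore has $\mathbb E_0e^{Q_k/4}\le e^{h/2}$. Since $z_+\le2e^{z/4}$, it follows that $\mathbb E_0(Q_k-2h-4\kappa)_+\le2n/T$.

Let $n_k\le h$ count the plays of $g$ in block $k$, so that $\sum_kn_k\le n$. By Cauchy–Schwarz, the left side of (9) is at most

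$$\mathbb E_0\sum_kn_kQ_k\le n(2h+4\kappa)+h\cdot\frac Th\cdot\frac{2n}T\le4n(h+\kappa).$$

**The stopped mixture is close to one.** Let $\bar{\mathcal L}=\frac1M\sum_j\tilde{\mathcal L}(j)$. This is the final value of a $\mathbb P_0$-martingale started at 1. By (8), its increment in block $k$ is

$$\sum_ty_t\sum_j\omega_k(j)\phi_t(j)\sigma_t(j).$$

Each inner coefficient vector has norm at most $\zeta\tau/\sqrt M$. Orthogonality of the increments and (9) give

$$\mathbb E_0(\bar{\mathcal L}-1)^2\le4\lambda\tau^2/q.\tag{10}$$

**Stopping is unlikely.** Within block $k$, write $\|F\|^2=\sum_j\omega_k(j)F(j)^2$ and expand $\|F_t\|^2$ using (8). The cross term is $2y_t$ times a signed sum whose coefficient vector has Euclidean norm at most $\zeta\sqrt{\tau/M}\,\|F_{t-1}\|$. For a suitable $X_t$ as in (9), we obtain

$$\|F_t\|^2\le(\|F_{t-1}\|+a_t)^2+w_t,\qquad a_t=\zeta\sqrt{\tau/M}\,y_t|X_t|,\qquad w_t=\zeta^2y_t\sum_j\omega_k(j).$$

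By induction, $\|F_{kh}\|\le\sum_ta_t+(\sum_tw_t)^{1/2}$, with both sums taken over the block. A change of measure gives $\mathbb E_0[y_t\omega_k(j)]\le\mathbb E_jy_t/M$, so the sum of $\mathbb E_0w_t$ over all rounds is at most $\lambda$. With (9), this yields

$$\sum_k\mathbb E_0\|F_{kh}\|^2\le8\lambda\tau/q+2\lambda .$$

The variable $F_{kh}(j)$ has mean zero over $U_k$, and $(1+z)\log(1+z)\le z+z^2$. Hence

$$\frac1M\sum_j\mathbb E_j\log\tilde{\mathcal L}(j)=\sum_k\mathbb E_0\sum_j\omega_k(j)\big(1+F_{kh}(j)\big)\log\big(1+F_{kh}(j)\big)\le8\lambda\tau/q+2\lambda .$$

The negative part of $\log\tilde{\mathcal L}(j)$ has $\mathbb P_j$-mean at most $\sup_{z>0}z\log(1/z)\le1$. Markov's inequality applied to the positive part gives

$$\frac1M\sum_j\mathbb P_j(j\text{ is stopped})\le\frac{1+8\lambda\tau/q+2\lambda}{\log\tau}.\tag{11}$$

**Conclusion.** Since $\log(1+q)\le q/\sqrt{1+q}$, we have $\lambda\tau^2/q\le16c_0e^{64}$. Choose $c_0$ so that this is at most $2^{-10}$. Then (10) gives $\mathbb E_0|\bar{\mathcal L}-1|\le1/16$, and the right side of (11) is at most

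$$\frac{2+32c_0\log(1+q)}{32+\frac14\log(1+q)}\le\frac1{16}.$$

Splitting $E$ according to whether $j$ is stopped,

$$\frac1M\sum_j\mathbb P_j(E)\le\frac1{16}+\mathbb E_0[\bar{\mathcal L}\,\mathbb 1_E]\le\mathbb P_0(E)+\frac18.\qquad∎$$

## C Proofs of the Extensions

### C.1 Proof of Theorem 8(i)

Let $\iota=\log(5NT^3)$, $\beta=\sqrt{\iota/(KT)}$ and $B=\beta KT=\iota/\beta$. We may assume $K\beta\le1/2$, since otherwise $B>T/2$.

**The algorithm.** It runs in epochs with guesses $h=1,2,4,\dots$, and restarts its clock and statistics in each epoch. For every power of two $H\ge h$, split the epoch into blocks $I_{H,k}$ of length $H$. Let $W_{H,k}$ be the total feedback in $I_{H,k}\cup I_{H,k+1}$, and define

$$g_{H,k}(j)=\min\{W_{H,k},3H\}\sum_{t\in I_{H,k}}\xi_t(j),\qquad z_{H,k}(j)=\sum_{t\in I_{H,k}}\frac\beta{p_t(\pi_t(j))},\qquad \eta_H=\frac\beta{36H^2}.$$

Put $v_k=g_{h,k}-3z_{h,k}$. Odd and even blocks at scale $h$ use separate copies of exponential weights. In block $I_{h,k}$ the algorithm draws each action afresh from

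$$p_t=(1-K\beta)\,p_t^{x_k}+\beta\mathbf 1,\qquad x_k(j)\propto\exp\Big(-\eta_h\sum_{i<k,\ i\equiv k\ (\mathrm{mod}\ 2)}v_i(j)\Big).$$

Let $\hat R_{H,k}(j)=-\sum_{i\le k}g_{H,i}(j)$ and $V_t(j)=\sum_{r\le t}\beta/p_r(\pi_r(j))$. At the end of $I_{H,k+1}$, the algorithm tests whether

$$\hat R_{H,k}(j)+V_{kH}(j)\le320H^2B\quad\text{for all }j.\tag{12}$$

If any test fails, the next epoch begins.

We analyze one epoch, conditionally on the preceding history, as if it continued to the horizon. This run agrees with the actual one until a test fails. Let

$$R_t(j)=\sum_{r\le t}\big(\langle p_r,\ell_r\rangle-\ell_r(\pi_r(j))\big),\qquad \delta_{H,k}=R_{kH}-R_{(k-1)H}.$$

At a given scale, $\mathbb E_k$ denotes expectation given the history before block $k$. We consider only blocks whose window ends by the horizon. By (3) and $p_t\ge\beta$, the following hold in every coordinate:

$$|g_{H,k}|\le3H^2/\beta,\qquad0\le z_{H,k}\le H,\qquad\mathbb E_k\,g_{H,k}^2\le\frac{9H^2}\beta\,\mathbb E_k\,z_{H,k}.\tag{13}$$

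**Lemma 10.** *If $H\ge\max\{h,d\}$, then $|\mathbb E_k\,g_{H,k}(j)+\delta_{H,k}(j)|\le12\beta H^3$.*

*Proof.* We first bound the movement of the centers. For $t\in I_{h,i}$ we have $\langle x_i,|\xi_t|\rangle\le3$, so $\langle x_i,|v_i|\rangle\le12h^2$. Also $|\eta_hv_i|\le1/6$ by (13). One update therefore moves a center, in total variation, by at most

$$\langle x_i,|e^{-\eta_hv_i}-1|\rangle\le24\eta_hh^2\le\beta .$$

For a round $r$ in the window $I_{H,k}\cup I_{H,k+1}$, let $\bar p_r$ be the distribution that would be played if neither copy were updated during the window. It is determined before the window begins, and it is within total variation $2H\beta$ of $p_r$.

Since $H\ge d$, the clipping is inactive. Up to a term determined before the window, $W_{H,k}=\sum_rf_r(A_r)$. Here the $f_r$ are fixed $[0,1]$-valued functions, with $f_r=\ell_r$ for $r\in I_{H,k}$. Consider $\mathbb E_k[\xi_t(j)f_r(A_r)]$ for $t\in I_{H,k}$.

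- The terms with $r<t$ vanish.
- The terms with $r=t$ sum to $-\mathbb E_k\delta_{H,k}(j)$, by (3).
- A term with $r>t$ equals $\mathbb E_k[\xi_t(j)\langle p_r-\bar p_r,f_r\rangle]$, which is at most $4H\beta$ in absolute value. There are at most $2H^2$ such terms.

Finally, $\delta_{H,k}(j)$ is within $2H^2\beta$ of a quantity determined before the window, and so within $4H^2\beta$ of its conditional mean. The total error is at most $12\beta H^3$. ∎

**Lemma 11.** *With probability at least $1-T^{-2}$, for all $k$ and $j$:*

*(a) $|\hat R_{H,k}(j)-R_{kH}(j)|\le V_{kH}(j)+80H^2B$ at every scale $H\ge\max\{h,d\}$;*

*(b) if $h\ge d$, then $\hat R_{h,k}(j)+3V_{kh}(j)\le160h^2B$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

(a) Fix a sign, and put $X=\pm\eta_H(g_{H,k}(j)-\mathbb E_kg_{H,k}(j))$ and $Z=\eta_Hz_{H,k}(j)$. By (13), $|X|\le1/6$, $0\le Z\le1/4$ and $2\,\mathbb E_kX^2\le\mathbb E_kZ/2$. Therefore

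$$\mathbb E_ke^{X-Z}\le\mathbb E_k[1+X-Z+2X^2+2Z^2]\le1 .$$

Both variables are determined before block $k+2$, so the product over blocks of one parity is a supermartingale. Applying Ville's inequality to both parities and both signs gives

$$\Big|\sum_{i\le k}\big(g_{H,i}(j)-\mathbb E_ig_{H,i}(j)\big)\Big|\le V_{kH}(j)+\frac{2\iota}{\eta_H}=V_{kH}(j)+72H^2B .$$

Lemma 10 adds at most $12\beta H^2T\le6H^2B$.

(b) By (2), $\langle x_k,z_{h,k}\rangle\le2\beta Kh$. The definition of $p_t$ gives $\langle x_k,\delta_{h,k}\rangle\le\beta Kh$. Lemma 10 and (13) then imply

$$-\mathbb E_k\langle x_k,v_k\rangle\le7\beta Kh+12\beta h^3,\qquad \eta_h\,\mathbb E_k\langle x_k,v_k^2\rangle\le2\beta Kh .$$

Hence $\mathbb E_k\langle x_k,e^{-\eta_hv_k}\rangle\le\exp(15\eta_h\beta Kh^3)$. The product of $\langle x_i,e^{-\eta_hv_i}\rangle$ over one parity class equals $\frac1N\sum_j\exp(-\eta_h\sum_iv_i(j))$. Apply Ville's inequality to each class and add the two bounds. This gives

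$$\hat R_{h,k}(j)+3V_{kh}(j)=-\sum_{i\le k}v_i(j)\le\frac{2(\iota+\log N)}{\eta_h}+15\beta Kh^2T\le160h^2B .$$

We used Ville's inequality at most $4NT+2\le5NT$ times. ∎

There are at most $T$ epochs, so Lemma 11 holds in all of them with probability at least $1-1/T$. Assume that it does, and let $H_*<2d$ be the smallest power of two with $H_*\ge d$.

In an epoch with $h=H_*$, parts (a) and (b) give $R_{kh}(j)+2V_{kh}(j)\le240h^2B$. Applying (a) at any scale $H\ge h$ then gives (12). No test fails in this epoch, so there are at most $1+\log_2H_*$ epochs.

Every epoch thus has $h\le H_*$ and runs the tests at scale $H_*$. By (a), passing such a test implies $R_{kH_*}(j)\le400H_*^2B$. The last passed test covers all but at most $2H_*$ rounds of the epoch. If no test at this scale was passed, the epoch has at most $2H_*$ rounds. Adding the contribution of the failure event,

$$\mathcal R_d\le(1+\log_2H_*)(400H_*^2B+2H_*)+1.\qquad∎$$

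### C.2 Proof of Theorem 8(ii)

We use the notation of Section 5.2. An instance in which two experts disagree in round 1 and all later losses vanish shows that $\mathcal R_1\ge1/2$. Set

$$\varepsilon=\min\Big\{\frac14,\ \frac{c_0h^2G}{384\,\mathcal R_1}\log\Big(1+\frac M{h+\log(KT)}\Big)\Big\},\qquad n=\frac{384\,\mathcal R_1}{\varepsilon G}.$$

If $n>T/4$, then $\mathcal R_d\ge\mathcal R_1\ge\varepsilon T/1536$. Otherwise, $n\ge1/K$ implies $\log(T/n)\le\log(KT)$. Condition (6) then holds, and Lemma 7 gives $\mathcal R_d\ge\varepsilon T/256$. The claim follows from (7) and $d/2\le h\le d$. ∎

### C.3 Proof of Theorem 9(i)

Split time into periods of six blocks of length $d$. During a period, freeze the center $x$ and draw every action afresh from $p_t^x$. Let $W$ be the total feedback in blocks 2 and 3, and $W'$ the total in blocks 5 and 6. With $\rho=1+\sqrt{6d\log(12dT)}$, let $\hat W$ be $W-W'+\rho$ clipped to $[0,2\rho]$. At the end of the period, feed

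$$v(j)=\hat W\sum_{t\text{ in block }2}\xi_t(j)$$

to exponential weights with step size $\eta=\min\{1/(2d),\sqrt{\log N/(KT)}\}/\rho$.

Condition on the history before the period, and let $\mu(j)=\mathbb E\,\ell_t(\pi_t(j))$. Only blocks 1–3 contribute to $W$, and only blocks 4–6 contribute to $W'$. Pairing round $t$ with round $t+3d$ writes $W-W'$ as a sum of $3d$ independent symmetric variables in $[-1,1]$. For $t$ in block 2, independence and (3) give

$$\mathbb E[\xi_t(j)(W-W'+\rho)]=\mu(j)-\langle x,\mu\rangle .$$

Even conditionally on round $t$, Hoeffding's inequality bounds the probability of clipping by $1/(6dT)$. Clipping changes the value by at most $3d$, and $\mathbb E|\xi_t(j)|\le2$. Therefore

$$\big|\mathbb E\,v(j)-d(\mu(j)-\langle x,\mu\rangle)\big|\le d/T .$$

By (2) and (3), $\mathbb E\langle x,v^2\rangle\le4\rho^2dK$. Also $\eta v(j)\ge-2\eta\rho d\ge-1$. Under this condition exponential weights satisfies the standard bound (see, e.g., [4])

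$$\sum\langle x-e_j,v\rangle\le\frac{\log N}\eta+\eta\sum\langle x,v^2\rangle .$$

The expected regret in a period is $6d\langle x-e_j,\mu\rangle$, and there are at most $T/(6d)$ complete periods. The total regret is thus at most $6\log N/\eta+4\eta\rho^2KT+6d+2$. Substituting $\eta$ and $\rho$ proves the claim. ∎

### C.4 Proof of Theorem 9(ii)

Use the advice of Section 5.2, now with $K-1$ groups of $d$ experts. Let

$$\nu^2=\frac1{128\log(64T)},\qquad\Delta=\frac\nu{128}\sqrt{\frac{dK}T},$$

and let $Z_t$ be i.i.d. $\mathcal N(1/8,\nu^2)$ variables clipped to $[0,1/4]$. In instance $j$, where $j$ is in group $g$, action $a$ costs $Z_t+\Delta\mathbb 1\{a\ne0\}$ immediately. It also costs $\frac14-4\Delta\sigma_t(j)\mathbb 1\{a=g\}$, divided equally among the $d$ lags. Instance 0 omits the term containing $\sigma_t(j)$. These instances are stochastic, and (4) and (5) hold for them.

Removing the clipping changes each transcript law by at most $1/32$ in total variation, where we extend the algorithm arbitrarily to out-of-range feedback. For the unclipped laws, the chain rule gives

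$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{8\Delta^2}{\nu^2d^2}\sum_t\mathbb E_0D_t(j)^2,\qquad D_t(j)=\sum_{\max\{0,t-d\}<r\le t}\mathbb 1\{A_r=g\}\,\sigma_r(j).$$

Build the vector $D_t$ one round at a time, and let $D$ be a partial sum. Round $r$ increases $\|D\|_2^2$ by at most

$$d+2\max_g\Big|\sum_{j\in\text{group }g}D(j)\sigma_r(j)\Big|.$$

Bounding the maximum by the root of the sum of squares shows that its conditional mean is at most $\|D\|_2$. So $u=(\mathbb E_0\|D\|_2^2)^{1/2}$ satisfies $u_{\rm new}^2\le(u+1)^2+d$. By induction, $u\le i+\sqrt{id}$ after $i$ rounds, and hence $\mathbb E_0\|D_t\|_2^2\le4d^2$.

Averaging over the $d(K-1)\ge dK/2$ grouped experts, some $j$ has

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{64\Delta^2T}{\nu^2dK}=\frac1{256}.$$

By Pinsker's inequality, the clipped laws for instances 0 and $j$ are within $1/16+2/32=1/8$ in total variation.

If the regret in instance 0 is at least $\Delta T/32$, we are done. Otherwise $\mathbb P_0(T_g>T/4)\le1/8$, so $\mathbb P_j(T_g>T/4)\le1/4$, and (5) gives regret at least $3\Delta T/16$ in instance $j$. In both cases the regret is at least $c\sqrt{dKT/\log T}$. ∎
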